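# Minimax Rates for Modes and Density Ridges under a Range-Space Assumption, and the Suboptimality of Direct Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Modes and ridges of a density can be located by fitting its density-derivative-ratios directly in a reproducing kernel Hilbert space. Under a range-space assumption, this approach is known to converge at a rate that does not depend on the dimension. We determine how far that rate can be improved. For the worst kernel of a given smoothness, we find the exact minimax rate for modes, and the rate for ridges up to a factor $\sqrt{\log n}$. Both are polynomially faster than the known rate in every dimension, and the ridge exponent has a phase transition in the dimension. We then show that the direct estimator misses the minimax rate by a polynomial factor, however it is tuned or iterated. For ridges, the gap persists as the dimension tends to infinity. The optimal procedure corrects a direct estimate with a kernel density estimate.

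## 1 Introduction

The modes and ridges of a density $p$ on a $D$-dimensional domain are determined by the ratios $\nabla p/p$ and $\nabla\nabla p/p$. The classical approach computes these ratios from a kernel density estimate (KDE). Its rates deteriorate with $D$ (Genovese et al., 2014; Chen et al., 2016). For modes, this is known to be unavoidable over Hölder classes (Tsybakov, 1990).

Sasaki, Kanamori, Hyvärinen, Niu and Sugiyama (2017) proposed to skip density estimation. Their *least-squares density-derivative-ratios* (LSDDR) estimator fits each ratio in a reproducing kernel Hilbert space (RKHS). Building on Sriperumbudur et al. (2017), they assume that the ratios lie in the range of the $\gamma$-th power of the covariance operator. Their Theorems 9 and 13 then bound the Hausdorff error for modes and ridges by
$$O_{\mathrm P}\big(n^{-\min\{1/4,\ \gamma/(2\gamma+2)\}}\big).\tag{1}$$
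They give no lower bound for these sets, and they remark that (1) is hard to compare with the KDE rates.

Later work has mostly treated the score $\nabla p/p$ in global norms. Zhou et al. (2020) analyzed general spectral regularization, which removes the cap $1/4$. Wibisono et al. (2024) and Bonis et al. (2026) obtained $L^2$ rates over classical smoothness classes. In regression, local errors of kernel methods were studied for Sobolev-equivalent kernels by Tuo and Zou (2024) and Hou and Li (2026). To our knowledge, the optimal rates for modes and ridges under the range-space assumption were unknown.

We determine these rates for the worst kernel of a given smoothness. This is the appropriate benchmark for (1), which assumes nothing about eigenvalues or eigenfunctions. Our lower bound combines a bump, which displaces the mode or ridge, with a faint oscillation. The data cannot detect the oscillation, but it makes the bump look smooth to the covariance operator.

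A similar oscillation inflates the variance of LSDDR, and we use it to prove that direct estimation is suboptimal. Koehler et al. (2023) observed in parametric models that oscillation harms score matching. Our optimal estimator smooths the residual of a pilot estimate. That idea goes back to twicing (Tukey, 1977); see also Hjort and Glad (1995) and Kato (2024).

Section 2 formulates the problem. Section 3 gives the minimax rates, and Section 4 gives the lower bound for direct estimators. Section 5 compares the exponents, and Section 6 concludes. The proofs are in the appendices.

## 2 Density-Derivative-Ratios under a Range-Space Assumption

### 2.1 Problem Formulation

We observe $n$ i.i.d. samples from a positive density $p$ on the torus $\mathbb T=(\mathbb R/2\pi\mathbb Z)^D$. The torus provides the compactness and the integration by parts assumed by Sasaki et al. For a multi-index $j$, let $r_j=\partial_jp/p$. The first-order ratios form the vector $g$, and the second-order ratios form the matrix $H$. The Hessian of $\log p$ is $\nabla g=H-gg^\top$.

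We set $m=1$ for modes, and $m=2$ for ridges of dimension $1\le d<D$. Fix an integer $s\ge m$ and constants $\gamma>0$, $R>0$ and $0<\kappa\le1/4$.

Let $\mathcal K_s$ be the set of kernels $k$ for which $\partial_j\partial_j'k$ is continuous and $\partial_j\partial'_jk(x,x)\le1$ for all $|j|\le s$. The prime refers to the second argument. The RKHS $\mathcal H$ then satisfies $\|f\|_{C^s}\le\|f\|_{\mathcal H}$ (Steinwart and Christmann, 2008, Corollary 4.36). Assumption (B) of Sasaki et al. corresponds to $s=m$ or $s=2m$, according to whether derivatives are counted in total or per argument.

Let $C_p=\int k(\cdot,x)\otimes k(\cdot,x)\,p(x)\,dx$. The class $\mathcal P(k)$ consists of the densities satisfying (S), together with (M) if $m=1$ or (R) if $m=2$.

- **(S)** For $1\le|j|\le m$, $r_j=C_p^\gamma w_j$ with $\|w_j\|_{\mathcal H}\le R$.
- **(M)** $\nabla g\preceq-\kappa I$ within distance $\kappa$ of every local maximum of $p$. The target $\mathcal S(p)$ is the set of local maxima.
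- **(R)** Write $x=(x_\parallel,x_\perp)$, where $x_\parallel$ holds the first $d$ coordinates, and let $W=\{\|x_\perp\|\le1/2\}$. On $W$, the eigenvalues $\eta_1\ge\dots\ge\eta_D$ of $\nabla g$ satisfy $\eta_{d+1}\le-\kappa$ and $\eta_d-\eta_{d+1}\ge\kappa$. Let $G_p$ be the projection of $g$ onto the last $D-d$ eigenvectors. The target $\mathcal S(p)=\{x\in W:G_p(x)=0\}$ is nonempty, and $\|G_p(x)\|\ge\kappa\operatorname{dist}(x,\mathcal S(p))$ on $W$.

The window $W$ plays the role of the neighborhood of the ridge on which Sasaki et al. impose their conditions. Our upper bound holds for any fixed closed window. Errors are measured by the Hausdorff distance $\mathrm{Haus}$, which is infinite for an empty estimate.

### 2.2 Brief Review of Direct Estimation

Let $P_n$ denote an empirical mean and $P$ the expectation. Put $\widehat C=P_n[k(\cdot,x)\otimes k(\cdot,x)]$ and $\widehat\xi_j=(-1)^{|j|}P_n[\partial_j'k(\cdot,x)]$.

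A *filter* is a nonzero, concave, nondecreasing function $\psi:[0,1]\to[0,1]$ with $\psi(0)=0$ and finite slope at zero. The associated *direct estimator* is
$$\widehat r_j=\psi(\widehat C)\,\widehat C^{-1}\widehat\xi_j,\tag{2}$$
where $\psi(t)/t$ is extended to zero by continuity. LSDDR uses $\psi(t)=t/(t+\lambda)$. Iterated Tikhonov regularization and early-stopped gradient flow also have this form.

We write $\widehat{\mathcal S}_\psi$ for the resulting modes or ridge. We use only two properties of this set. At an estimated mode, $\widehat g=0$. At an estimated ridge point, $\widehat g$ lies in the span of the top $d$ eigenvectors of $\widehat H-\widehat g\widehat g^\top$.

### 2.3 Notation

Constants, including those in $\lesssim$ and $\asymp$, depend only on $(D,s,\gamma,R,\kappa)$ unless stated otherwise. We write $a\ll b$ if $a\lesssim n^{-c}b$ for some $c>0$. For a random variable, $Z=O_*(b)$ means that, for some constants $c,c'>0$,
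$$\Pr(|Z|>c'\sqrt t\,b)\le c'e^{-t}\qquad\text{for }1\le t\le n^c.$$
An event is *overwhelming* if it fails with probability $\lesssim e^{-n^c}$. Condition (S) implies $\|r_j\|_{C^s}\le R$, and hence $p\asymp1$ and $\|p\|_{C^{s+m}}\lesssim1$.

## 3 Minimax Rates for Modes and Ridges

### 3.1 The Optimal Convergence Rate

Define
$$\tau_*=\frac{\gamma+\beta_*}{2\gamma+1+m/s},\qquad
\beta_*=\begin{cases}\dfrac{s+m}{2s+2m+D}&\text{if }m=1\text{ or }\gamma D\le s+2,\\[3mm]
\dfrac{(s-1)(s+2)+\frac{\gamma(D+4)}{2\gamma+1}}{s(2s+2+D)}&\text{if }m=2\text{ and }\gamma D>s+2.\end{cases}$$

**Theorem 1.** *Let $R\ge R_0(D,s,\gamma)$.*

*(i) There is $c>0$ such that, for every large $n$, some $k\in\mathcal K_s$ satisfies*
$$\inf_{\widehat{\mathcal S}}\ \sup_{p\in\mathcal P(k)}\Pr\big\{\mathrm{Haus}(\widehat{\mathcal S},\mathcal S(p))\ge c\,n^{-\tau_*}\big\}\ge\tfrac14 .$$
*The infimum is over all estimators, which may use $k$.*

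*(ii) For every positive sequence $c_n\to0$, a single kernel $k\in\mathcal K_s$ satisfies this inequality, with $c_n$ in place of $c$, for infinitely many $n$.*

**Theorem 2.** *There is an estimator such that, uniformly over $k\in\mathcal K_s$ and $p\in\mathcal P(k)$,*
$$\mathrm{Haus}(\widehat{\mathcal S},\mathcal S(p))=\begin{cases}O_{\mathrm P}(n^{-\tau_*})&\text{for modes},\\ O_{\mathrm P}(n^{-\tau_*}\sqrt{\log n})&\text{for ridges}.\end{cases}$$

Theorem 1 is proved in Appendix E, and Theorem 2 in Appendix C.

**Remark 3.** The classical KDE exponent for $C^{s+m}$ densities is $\tau_{\rm KDE}=s/(2s+2m+D)$. In the first case of the definition, $\tau_*$ is the average of $1/2$ and $\tau_{\rm KDE}$ with weights $2s\gamma$ and $s+m$. This supplies the comparison that Sasaki et al. left open. In all cases, $\tau_*$ strictly exceeds both $\tau_{\rm KDE}$ and the exponent in (1).

**Remark 4.** The best exponent valid in all dimensions is the limit of $\tau_*$ as $D\to\infty$. For $s=m$, it equals
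$$\frac{\gamma}{2\gamma+2}\ \text{ for modes},\qquad \frac{\gamma}{2\gamma+2}\Big(1+\frac1{4\gamma+2}\Big)\ \text{ for ridges}.$$
So for $s=m$ and $\gamma\le1$, the exponent in (1) is the best dimension-free one for modes, but not for ridges.

### 3.2 A Corrected Direct Estimator

The proofs share the following scales. Let $\ell=1/\lceil n^{1/(4s\gamma+2s+2m)}\rceil$ and $\sigma=\ell^{2s\gamma+s+m}\asymp n^{-1/2}$. For $1\le i\le m$, define $\lambda_i$ and $h_i$, and then $h$ and $\varepsilon$, by
$$\lambda_i^{\gamma+1/2}=\sigma\ell^{-i},\qquad \lambda_i^\gamma h_i^{s+i+D/2}=\sigma,\qquad h=\max_ih_i,\qquad\varepsilon=\sigma h^{-m-D/2}.\tag{3}$$
Then $\lambda_m=\ell^{2s}$. If $m=2$, then $\lambda_1=\ell^{2s+2/(2\gamma+1)}$, and $h_1>h_2$ exactly when $\gamma D>s+2$. Substitution gives $\varepsilon=\lambda_m^{\gamma+\beta_*}\asymp n^{-\tau_*}$. Using $h_i^{s+i+D/2}=\lambda_i^{1/2}\ell^i\le\ell^{s+i}$, with equality for $i=m$, we also obtain
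$$n^{-1}\ll\lambda_1\le\lambda_m,\qquad \ell\ll h\ll1,\qquad \sigma\ell^{-m}\ll\varepsilon\ll h.\tag{4}$$

We split the sample into a bounded number of blocks of size $\asymp n$, and each empirical mean in the construction uses one block. Call $\widetilde r\in\mathcal H$ a *$\lambda$-pilot* for $r$ if $\|\widetilde r\|_{\mathcal H}\le n^{O(1)}$ and, uniformly over fixed $v\in\mathcal H$,
$$\langle\widetilde r-r,v\rangle_{\mathcal H}=O_*\big(\lambda^{\gamma+1/2}\|(C_p+\lambda I)^{-1/2}v\|_{\mathcal H}\big).\tag{5}$$

**Lemma 5.** *(i) One can construct a $\lambda_m$-pilot for every $r_j$ with $1\le|j|\le m$. (ii) If $m=2$, one can also construct a $\lambda_1$-pilot for every $g_i$.*

Let $K$ be smooth and compactly supported, with integral one and vanishing moments of orders $1,\dots,s$. Put $K_h=h^{-D}K(\cdot/h)$. On one fresh block, compute $\widehat p(x)=P_nK_h(x-\cdot)$ and
$$\check r_j(x)=\frac{\partial_j\widehat p(x)}{\widehat p(x)}+\widetilde r_j(x)-\frac{P_n[\widetilde r_j\,K_h(x-\cdot)]}{\widehat p(x)},\tag{6}$$
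with $\check r_j(x)=0$ if $\widehat p(x)=0$. The first term is the classical KDE ratio. The other two use the pilot to remove its bias.

**Lemma 6.** *If $\widetilde r_j$ is a $\lambda$-pilot with $\lambda\in\{\lambda_1,\lambda_m\}$, and $|j|+|\alpha|\le m$, then for each $x$,*
$$\partial_\alpha(\check r_j-r_j)(x)=O_*\big(\lambda^\gamma h^{s-|\alpha|}+\sigma h^{-|j|-|\alpha|-D/2}\big).$$

The lemmas are proved in Appendices A and B. They also explain the phase transition. When $\gamma D>s+2$, our estimator uses the second-order ratios only to sharpen the estimate of $g$, and obtains the Hessian by differentiating that estimate.

## 4 Suboptimality of Direct Estimation

Define
$$\tau_{\rm dir}=\frac{\gamma+s/(2s+D)}{2\gamma+1+m/s}.$$
Since $\beta_*\ge(s+m)/(2s+2m+D)>s/(2s+D)$, we always have $\tau_{\rm dir}<\tau_*$.

**Theorem 7.** *Let $R\ge R_0(D,s,\gamma)$. There is $c>0$ such that, for every large $n$, some $k\in\mathcal K_s$ and $p\in\mathcal P(k)$ satisfy*
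$$\Pr\big\{\mathrm{Haus}(\widehat{\mathcal S}_\psi,\mathcal S(p))\ge c\,n^{-\tau_{\rm dir}}\ \text{for every filter }\psi\big\}\ge c.$$

The proof is in Appendix F. The event covers all filters at once, so even tuning with knowledge of $p$ cannot help. For ridges, the ratios share one filter. For modes, each coordinate may have its own.

**Remark 8.** If $\gamma<mD/((2m+D)(2s+D))$, then $\tau_{\rm dir}<\tau_{\rm KDE}$. In this range, direct estimation is polynomially slower in the worst case than the KDE approach, although the range-space assumption holds.

**Remark 9.** For $s=m$, $\tau_{\rm dir}\to\gamma/(2\gamma+2)$ as $D\to\infty$. So for $\gamma\le1$, (1) is the best dimension-free guarantee for the methods of Sasaki et al. By Remark 4, a different ridge estimator has a better one.

## 5 Illustration of the Exponents

The table lists the exponents for $\gamma=1$ and $s=m$. A larger value means faster convergence.

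| Target | $D$ | KDE | Bound (1) | Direct, at most | Minimax |
|---|---|---|---|---|---|
| Modes | 2 | 1/6 | 1/4 | 5/16 | 1/3 |
| Modes | 10 | 1/14 | 1/4 | 13/48 | 2/7 |
| Modes | $\to\infty$ | 0 | 1/4 | 1/4 | 1/4 |
| Ridges | 2 | 1/5 | 1/4 | 1/3 | 7/20 |
| Ridges | 10 | 1/9 | 1/4 | 2/7 | 61/192 |
| Ridges | $\to\infty$ | 0 | 1/4 | 1/4 | 7/24 |

## 6 Conclusion

We found the minimax exponents for modes and ridges under the range-space assumption, for every dimension, every $\gamma>0$ and every kernel smoothness $s\ge m$. Direct estimators do not attain them, while a direct estimate combined with a KDE does.

The lower bounds use specially constructed kernels, and the kernel in Theorem 7 depends on $n$. They therefore make no claim about the Gaussian kernel used in practice. Our estimator needs the parameters of the class, and its last step is not computationally efficient. Whether the factor $\sqrt{\log n}$ for ridges can be removed remains open.

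## Appendix A: Proof of Lemma 5

Fix $\lambda\in\{\lambda_1,\lambda_m\}$. Put $A=C_p+\lambda I$, $\nu=\lambda^{\gamma+1/2}\ge\sigma$, $|u|=\|A^{1/2}u\|_{\mathcal H}$ and $|v|_*=\|A^{-1/2}v\|_{\mathcal H}$. Then $\|u\|_2+\lambda^{1/2}\|u\|_{C^s}\lesssim|u|$. Bernstein's inequality gives
$$(P_n-P)\varphi=O_*(\sigma b)\quad\text{if }\|\varphi\|_2\lesssim b\text{ and }\|\varphi\|_\infty\ll\sqrt n\,b.\tag{7}$$
Expansion in Fourier series gives
$$\|\partial_ju\|_2\lesssim\ell^{-|j|}\big(\|u\|_2+\ell^s\|u\|_{C^s}\big),\qquad|j|\le s.\tag{8}$$

**Step 1: the empirical covariance.** We claim that, with overwhelming probability,
$$\|A^{-1/2}(\widehat C-C_p)A^{-1/2}\|\ll1.\tag{9}$$
We use the matrix Bernstein inequality (Tropp, 2012). For independent centered symmetric $N\times N$ matrices with $\|Y_i\|\le U$ and $\|\sum\mathbb EY_i^2\|\le v$, it bounds $\Pr(\|\sum Y_i\|\ge t)$ by $2N\exp(-t^2/(2v+2Ut/3))$.

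Round $x$ to a grid of mesh $n^{-2}$ in both $\widehat C$ and $C_p$. As $x\mapsto k(\cdot,x)$ is Lipschitz, this changes the operator in (9) by $O(n^{-2}/\lambda)$. The summands now act on a space of dimension $n^{O(1)}$, and their norms and second moments are $O(1/\lambda)$. A deviation $\eta\le1$ thus has probability at most $n^{O(1)}e^{-cn\lambda\eta^2}$. Take $\eta=(n\lambda)^{-1/4}$.

**Step 2: one inversion.** Suppose that $z=A^{-1}y$ has $\|z\|_{\mathcal H}\lesssim1$, and that $\langle\widehat y-y,u\rangle=O_*(\nu|u|)$ for fixed $u$. We construct $\widehat z$ with $\langle\widehat z-z,v\rangle=O_*(\nu|v|_*)$ for fixed $v$.

Take fresh blocks $0,\dots,T$, and let $\widehat A_t=\widehat C_t+\lambda I$. Set
$$z_0=0,\qquad z_t=z_{t-1}+\widehat A_0^{-1}(\widehat y-\widehat A_tz_{t-1}),\qquad\widehat z=z_T.$$
Put $Q_t=I-\widehat A_0^{-1}\widehat A_t$ and $u_t=\widehat A_0^{-1}Q_{t+1}^*\cdots Q_T^*v$. Unrolling the recursion gives
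$$\langle\widehat z-z,v\rangle=-\langle Q_T\cdots Q_1z,v\rangle+\sum_{t=1}^T\Big[\langle\widehat y-y,u_t\rangle-(P_n^{(t)}-P)(zu_t)\Big].$$

By (9), $\|A^{1/2}Q_tA^{-1/2}\|\ll1$ and $|u_t|\lesssim|v|_*$ with overwhelming probability. For a large constant $T$, the first term is then $\lesssim\sigma|v|_*$.

The function $u_t$ is independent of $\widehat y$ and of block $t$. Condition on it. The first term in the bracket is $O_*(\nu|u_t|)$ by hypothesis. The second is $O_*(\sigma|u_t|)$ by (7), since $\lambda^{-1/2}\ll\sqrt n$.

**Step 3: iteration.** Let $r$ be one of the ratios. Suppose that we have $\widehat\xi$, of norm $n^{O(1)}$, with
$$\langle\widehat\xi-C_pr,u\rangle=O_*(\nu|u|)\quad\text{for fixed }u.\tag{10}$$
Define $r^{(0)}=0$ and $r^{(i+1)}=A^{-1}(C_pr+\lambda r^{(i)})$. Then $r-r^{(i)}=(\lambda A^{-1})^ir$ and $\|r^{(i)}\|_{\mathcal H}\le R$.

Since $\lambda|u|_*\le|u|$, Step 2 applies inductively with $\widehat y=\widehat\xi+\lambda\widehat r^{(i)}$. For $i=\lceil\gamma+1/2\rceil$, condition (S) gives
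$$|r-r^{(i)}|\le R\sup_{t\ge0}\lambda^i(t+\lambda)^{1/2-i}t^\gamma\le R\nu.$$
So $\widetilde r=\widehat r^{(i)}$ satisfies (5). Its norm is $n^{O(1)}$, because we applied boundedly many operators of norm $O(1/\lambda)$.

Every pilot has the following three properties:
$$\langle\widetilde r-r,v\rangle=O_*(\lambda^\gamma\|v\|_{\mathcal H}),\qquad\int w(\widetilde r-r)p=O_*(\nu\|w\|_2),\qquad\|\widetilde r\|_\infty\lesssim1,\tag{11}$$
the last with overwhelming probability. The first is immediate from (5). The second holds because $f\mapsto\int wfp$ has $|\cdot|_*$-norm $\lesssim\|w\|_2$. For the third, apply the first at each point of a fine grid of polynomial size, and use that $\widetilde r$ is $n^{O(1)}$-Lipschitz.

**Step 4: proof of (i).** For $\lambda=\lambda_m=\ell^{2s}$, take $\widehat\xi=\widehat\xi_j$. By (8), $\|\partial_ju\|_2\lesssim\ell^{-m}|u|$. Also $\|\partial_ju\|_\infty\le\lambda^{-1/2}|u|$. Now (7) gives (10), since $\sigma\ell^{-m}=\nu$.

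**Step 5: proof of (ii).** Let $\lambda=\lambda_1$, so that $\nu=\sigma/\ell$. Decompose
$$u=K_\ell*u+\sum_{b=1}^D\partial_bT_bu,\qquad T_bu(x)=\ell\int\!\!\int_0^1K(z)\,z_b\,u(x-t\ell z)\,dt\,dz.$$
Here $\|T_bu\|_q\lesssim\ell\|u\|_q$ for $q=2,\infty$. Integration by parts gives
$$\langle C_pg_i,u\rangle=\int u\,\partial_ip=-P\Big[\partial_i(K_\ell*u)+\sum_bH_{ib}\,T_bu\Big].$$

Define $\langle\widehat\xi,u\rangle$ by replacing $H_{ib}$ with its $\lambda_2$-pilot, and $P$ with $P_n$ on a fresh block. By (11), the first replacement costs $O_*(\sigma\ell^{-2}\cdot\ell\|u\|_2)$. With overwhelming probability, the resulting integrand has $L^2$ norm $\lesssim\ell^{-1}|u|$ and supremum $\lesssim\lambda^{-1/2}|u|$. By (7), the second replacement costs $O_*(\sigma\ell^{-1}|u|)$. This proves (10). ∎

## Appendix B: Proof of Lemma 6

Let $\delta=r_j-\widetilde r_j$. Then $\check r_j-r_j=N/\widehat p$, where
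$$N(x)=\partial_j\widehat p(x)-P_n[\widetilde r_jK_h(x-\cdot)]-\delta(x)\widehat p(x).$$
Given the pilot, the mean of $N$ is
$$[K_h*(\delta p)-\delta p]-\delta\,[K_h*p-p].$$
By Taylor's formula, its $\alpha$-th derivative at $x$ is a fixed linear functional of $\delta\in\mathcal H$ with norm $\lesssim h^{s-|\alpha|}$. By (11), this derivative is $O_*(\lambda^\gamma h^{s-|\alpha|})$.

Again by (11), $\|\widetilde r_j\|_\infty$, $\delta(x)$ and $\nabla\delta(x)$ are bounded with overwhelming probability. In that case $\partial_\alpha N(x)$ is the empirical mean of a function of size $O(h^{-D-|j|-|\alpha|})$ supported on a set of volume $O(h^D)$. Since $nh^D\gg1$, (7) bounds its fluctuation by $O_*(\sigma h^{-D/2-|j|-|\alpha|})$.

Finally, $\sigma h^{-1-D/2}\le\varepsilon\ll1$. Hence $\widehat p(x)\asymp1$ and $\|\nabla\widehat p(x)\|\lesssim1$ with overwhelming probability. As $|\alpha|\le1$, the quotient rule completes the proof. ∎

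## Appendix C: Proof of Theorem 2

We first obtain pointwise estimates with error $O_*(\varepsilon)$ for $g$, and also for $\nabla g$ if $m=2$. They come from Lemma 6 and (3):

- If $h=h_m$, use $\lambda_m$-pilots and $\alpha=0$. For $m=2$, estimate $\nabla g$ by $\check H-\check g\check g^\top$.
- If $h=h_1>h_2$, use $\lambda_1$-pilots and $|\alpha|\le1$, and estimate $\nabla g$ by $\nabla\check g$.

Take a regular grid of mesh $\asymp\varepsilon$. Choose $q\in\mathcal P(k)$ that minimizes, up to $\varepsilon$, the largest discrepancy from these estimates on the grid. A countable subclass suffices, so the choice can be made measurably.

The estimated functions are uniformly Lipschitz over the class. A union bound therefore gives, with probability tending to one,
$$\|g_q-g_p\|_{C^{m-1}}\le\Delta,\qquad\text{for some }\Delta\asymp\varepsilon\sqrt{\log n}.$$

**Ridges.** Output $\mathcal S(q)$. By the eigengap, $\|G_p-G_q\|\lesssim\Delta$ on $W$. The last inequality in (R), applied to both $p$ and $q$, gives $\mathrm{Haus}(\mathcal S(p),\mathcal S(q))\lesssim\Delta$.

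**Modes.** Let $\mu\in\mathcal S(p)$. By (M), $g_q$ points strictly inward on the sphere of radius $2\Delta/\kappa$ around $\mu$. So $q$ has a local maximum inside it. By symmetry, $\mathrm{Haus}(\mathcal S(p),\mathcal S(q))\le2\Delta/\kappa\le\kappa/4$ for large $n$.

For each mode of $q$, output a grid point that minimizes $\|\check g\|$ within distance $\kappa/2$ of that mode. Consider the event that
$$\|\check g(x)-g(x)\|\le\tfrac\kappa2\max\{\|x-\mu\|,T\varepsilon\}$$
for all grid points $x$ and all $\mu\in\mathcal S(p)$. The modes are $\kappa$-separated, so their number is bounded. Summing the pointwise tails over shells around each mode, the event fails with probability $\lesssim\sum_{i\ge T}i^De^{-ci^2}+o(1)$.

On this event, the grid point nearest to $\mu$ has $\|\check g\|\lesssim T\varepsilon$. Any grid point with $T\varepsilon\le\|x-\mu\|\le\kappa$ has $\|\check g(x)\|\ge\kappa\|x-\mu\|/2$. Hence, for every mode of $q$ within $\kappa/4$ of $\mu$, the output is within $O(T\varepsilon)$ of $\mu$. Taking $T$ large finishes the proof. ∎

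## Appendix D: The Test Densities

Let $\rho=D^{-3/2}/10$. Define $p_0$, a multi-index $j_*$ and a constant $\chi$ as follows.

- For modes: $p_0\propto\exp(\sum_i\cos x_i)$, $\partial_{j_*}=\partial_D$ and $\chi=1$.
- For ridges: $p_0\propto\exp(\rho\sin x_1+\sum_{i>d}\cos x_i)$, $\partial_{j_*}=\partial_1\partial_D$ and $\chi=-\rho$.

In both cases $\mathcal S(p_0)\subset\{x_D=0\}$. Write $r_j^0$, $g^0$ and $H^0$ for the ratios of $p_0$. Let $V_0$ be the span of the $r^0_j$ with $1\le|j|\le m$. The ratios of $p_F\propto p_0e^F$ are
$$g=g^0+\nabla F,\qquad H=H^0+\nabla\nabla F+g^0\nabla F^\top+\nabla F\,g^{0\top}+\nabla F\nabla F^\top.\tag{12}$$

The oscillation is $\Omega(y)=\sum_{\omega\in\{1,2,3\}^D}\cos(\omega^\top y)$. A polynomial of degree at most two that vanishes on $\{1,2,3\}^D$ is zero. Hence the functions $\partial_j\Omega$, $1\le|j|\le m$, are linearly independent. So are the functions $\partial_{j_*}\partial_j\Omega$, $|j|=m$.

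The bump is a smooth, compactly supported $\Phi$ that equals the monomial $y^{j_*}/\chi$ near zero. By modifying it away from zero, we make its moments vanish up to a fixed order $L$, chosen so that $h^L\le\sigma$.

**Lemma 10.** *Let $F=b\,\Omega(\cdot/\ell)+\epsilon\zeta^m\Phi(\cdot/\zeta)$, where $\zeta\to0$, $\epsilon=o(\zeta)$, $b\ell^{-m}=o(\epsilon)$ and $\|F\|_{C^{m+1}}\to0$.*

*(a) Let $m=2$, $x=O(\epsilon)$ and $\theta\in[0,1]$. Let $\bar g=g^0(x)+o(\epsilon)$ and $\bar H=H^0(x)+E$, with $E=O(\epsilon)$ symmetric. If $\bar g$ lies in the top $d$-dimensional eigenspace of $\bar H-\theta\bar g\bar g^\top$, then $x_D=\chi E_{1D}+o(\epsilon)$.*

*(b) Eventually $p_F$, like $p_0$, satisfies (M) or (R). Moreover, $\mathcal S(p_F)$ contains a point $x^*=O(\epsilon)$ with $x_D^*=\epsilon+o(\epsilon)$.*

**Proof.** (a) We have $g^0(0)=(\rho,0,\dots,0)^\top$ and $H^0(0)=\operatorname{diag}(\rho^2,0,\dots,0,-1,\dots,-1)$. So the eigenspace makes an angle $O(\epsilon)$ with the span of the first $d$ coordinates.

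It contains $\bar g$, and therefore also $z=\bar H\bar g-\rho^2\bar g$. Since $z=O(\epsilon)$, it follows that $z_D=O(\epsilon^2)$. On the other hand, $\bar g_D=-x_D+o(\epsilon)$ and $\bar H_{1D}=-\rho x_D+E_{1D}+o(\epsilon)$. Thus
$$z_D=\rho\bar H_{1D}-(1+\rho^2)\bar g_D+o(\epsilon)=x_D+\rho E_{1D}+o(\epsilon).$$

(b) For modes, $\log p_0$ has nondegenerate critical points and one local maximum. A $C^2$-small perturbation preserves this and satisfies (M). The mode solves $\sin x_i=\partial_iF(x)$ for all $i$, which gives the claim.

For ridges, the eigenvalue conditions hold on $W$ because $\cos(1/2)-\rho>3/4$. The field $G_{p_F}$ converges in $C^1(W)$ to $G_{p_0}=(0,-\sin x_\perp)$. It vanishes exactly when its last $D-d$ coordinates do.

For each $x_\parallel$, the negative of those coordinates is $\frac12$-strongly monotone in $x_\perp$ and is $O(\epsilon)$ at $x_\perp=0$. It therefore has a unique zero, of norm $O(\epsilon)$, and the last inequality in (R) follows. Take $x_\parallel=0$ and apply (a) with $\theta=1$. By (12), $E_{1D}=\epsilon/\chi+o(\epsilon)$. ∎

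By the choice of $\rho$, these ridge densities also satisfy conditions (A1)–(A3) of Sasaki et al. on $W$.

## Appendix E: Proof of Theorem 1

Condition (S) involves $p$ through both $r_j$ and $C_p$. The next lemma transfers it from one density to another.

**Lemma 11.** *Let $k=\sum_a\Lambda_ae_a\otimes e_a\in\mathcal K_s$, where $\Lambda_a>0$ and the $e_a$ are continuous and orthonormal in $L^2(p_0)$. Put $\Lambda=\operatorname{diag}(\Lambda_a)$ and $M_{ab}=\int e_ae_b\,(p-p_0)$. Suppose that $M_\alpha=\Lambda^{-\alpha}M\Lambda^\alpha$ has norm at most $1/2$ for all $\alpha\in[0,\gamma]$. Then every finite sum $f=\sum\theta_ae_a$ equals $C_p^\gamma w$ for some $w$ with*
$$\|w\|_{\mathcal H}^2\le c_\gamma\sum_a\theta_a^2\Lambda_a^{-1-2\gamma}.$$

**Proof.** In the orthonormal basis $\sqrt{\Lambda_a}e_a$ of $\mathcal H$, we have $C_p=\Lambda^{1/2}(I+M)\Lambda^{1/2}$. We need $\Lambda^\gamma=C_p^\gamma U$ with $\|U\|^2\le c_\gamma$. By Douglas's lemma, a factorization $\Lambda^N=C_p^NU$ with $\|U\|^2\le c$ exists if and only if $\Lambda^{2N}\preceq c\,C_p^{2N}$.

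This holds for $N=0$ and $N=1/2$. The identity
$$\Lambda^{N+1}=C_p\Lambda^N(I+M_{N+1/2})^{-1}$$
carries it from $N$ to $N+1$ whenever $N+1/2\le\gamma$. So it holds for the multiple $N$ of $1/2$ in $[\gamma,\gamma+1/2)$. Operator monotonicity of $t\mapsto t^{\gamma/N}$ gives it for $\gamma$. ∎

We build the kernel in levels $t=1,2,\dots$, and level $t$ serves a sample size $n_t$. Level 0 is an $L^2(p_0)$-orthonormal basis of $V_0$.

**Step 1: one level.** Fix $t$ and the earlier levels, and let $n=n_t\to\infty$. With the scales (3) and $w_t=w_02^{-t(\gamma+1/2)}$, set
$$F=w_t\sigma\big[\Omega(\cdot/\ell)+h^{-D/2}\Phi(\cdot/h)\big],\qquad p_t=p_F,\qquad f_j=\frac{\partial_jp_t/p_t-r_j^0}{w_t\,\sigma\ell^{-|j|}}.$$
For $1\le i\le m$, the inequalities $\lambda_i\le\ell^{2s}$ and $h\ge h_i$ give $\|F\|_{C^{s+i}}\lesssim w_t\lambda_i^\gamma$. Also $\|\nabla F\|_2\lesssim w_t\sigma/\ell$.

We record four properties. In (c) and (d), $\varphi$ is a fixed smooth function, and the constants may depend on it.

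**(a)** The Gram matrix of the $f_j$ in $L^2(p_0)$ converges to a nonsingular matrix independent of $t$. Indeed, (12) and $\ell\ll h$ give $\|f_j-(\partial_j\Omega)(\cdot/\ell)\|_2\to0$.

**(b)** $\|f_j\|_{C^s}\lesssim\lambda_{|j|}^{-1/2}$. This follows from (3), (12) and $\lambda_1\le\lambda_m$.

**(c)** $\int f_j\varphi=O(\sigma)$. For the terms of (12) that are linear in $F$, move the derivatives off $F$. The oscillation then contributes less than any power of $\ell$, and the bump contributes $O(h^L)$. The quadratic term contributes $O(\ell^2\|\nabla F\|_2^2/(w_t\sigma))=O(\sigma)$.

**(d)** $\int f_jf_{j'}\varphi=O(\ell)$ if $|j|=2$ and $|j'|=1$. The terms of (12) other than $\nabla\nabla F$ contribute $O(\ell)$ to $f_j$ in $L^2$. For the main term, integrate by parts using
$$2\,\partial_a\partial_bF\,\partial_cF=\partial_a(\partial_bF\,\partial_cF)+\partial_b(\partial_aF\,\partial_cF)-\partial_c(\partial_aF\,\partial_bF).$$

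Apply Gram–Schmidt in $L^2(p_0)$ to the $f_j$, after the earlier levels and in order of decreasing $|j|$. Call the results $e_{t,j}$. By (a), (c) and (d), each $e_{t,j}$ is a sum of three terms:

- a bounded combination of the $f_{j'}$ of the same order;
- an $O(\ell)$ combination of those of higher order;
- an $O(\sigma)$ combination of functions from earlier levels.

So (b)–(d) also hold for the $e_{t,j}$. For large $n_t$, the constant in (b) is independent of the earlier levels.

**Step 2: the kernel.** Give the level-0 functions the eigenvalue $c_0$. Give $e_{t,j}$ the eigenvalue $c_02^{-t}\lambda_{|j|}(n_t)$. By (b), the series for $k$ and its derivatives $\partial_j\partial'_jk$, $|j|\le s$, converge uniformly, and $k\in\mathcal K_s$ for a small constant $c_0$.

Take each $n_t$ large enough that the eigenvalues decrease from level to level. Then $f_j$ involves only eigenvalues of size at least $c_02^{-t}\lambda_{|j|}$. Since
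$$\partial_jp_t/p_t=r_j^0+w_t\lambda_{|j|}^{\gamma+1/2}f_j,$$
the sum in Lemma 11 is bounded, uniformly in $t$, for all ratios of $p_0$ and $p_t$.

**Step 3: the hypothesis of Lemma 11.** For $p=p_t$, split $M$ into three parts.

The first part is the principal submatrix of the levels up to $t$. Its norm is at most
$$\|p_t/p_0-1\|_\infty\lesssim\sigma h^{-D/2}\le\lambda_1^\gamma h^{s+1}.$$
Conjugation by $\Lambda^\alpha$ multiplies this by at most $(2^t/\lambda_1)^\gamma$. The result is below $1/8$ for large $n_t$.

The second part consists of the diagonal blocks of later levels on which $\Lambda$ is constant. It commutes with $\Lambda$, and its norm is at most $\|p_t/p_0-1\|_\infty\le1/8$.

Group the remaining entries by their highest level $u>t$, and use the scales of $n_u$. Each group is finite and contains two kinds of entries.

- An entry linking level $u$ to an earlier level is $O(\sigma)$ by (c). After conjugation it is $O(\sigma\lambda_1^{-\gamma})=o(1)$.
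- An entry linking the two orders within level $u$ is $O(\ell)$ by (d). After conjugation it is $O(\ell(\lambda_2/\lambda_1)^\gamma)=O(\ell^{1/(2\gamma+1)})=o(1)$.

Choose $n_u$ so large that the absolute values of these conjugated entries sum to at most $2^{-u-3}$, for each $t<u$. Then $\|M_\alpha\|\le1/2$. Hence $p_0$ and all $p_t$ satisfy (S) with a common radius $R_0$.

**Step 4: testing.** By (4), Lemma 10 applies with $\epsilon=w_t\varepsilon$ and $\zeta=h$. So $p_0,p_t\in\mathcal P(k)$, and their targets are at Hausdorff distance at least $w_t\varepsilon/2$.

The chi-square divergence of $p_t$ from $p_0$ is $\lesssim\|F\|_2^2\lesssim w_0^2/n_t$. For a small constant $w_0$, the two sample distributions thus have total variation distance at most $1/2$. Under one of them, any estimator errs by at least $w_t\varepsilon/4$ with probability at least $1/4$.

Using only level $t=1$ proves (i). Using all levels, with $n_t$ so large that $c_{n_t}n_t^{-\tau_*}\le w_t\varepsilon/4$, proves (ii). ∎

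## Appendix F: Proof of Theorem 7

**Step 1: the example.** Put $\lambda=\ell^{2s}$ and $\nu=\lambda^{\gamma+1/2}=\sigma\ell^{-m}$. Define the bump width $\zeta$ by $\zeta^{s+D/2}=\ell^s$, and set
$$\epsilon=\lambda^\gamma\zeta^s=\nu\zeta^{-D/2}\asymp n^{-\tau_{\rm dir}},\qquad F=\sigma\,\Omega(\cdot/\ell)+\epsilon\zeta^m\Phi(\cdot/\zeta),\qquad p=p_F.$$
Then $\ell\ll\zeta\ll1$, and $\|F\|_{C^{s+i}}\lesssim\lambda^\gamma\zeta^{m-i}$ for $1\le i\le m$. Lemma 10 applies and provides a point $x^*\in\mathcal S(p)$.

Let $f_j=(r_j-r_j^0)/(\nu\zeta^{m-|j|})$. By (12), $\|f_j\|_{C^s}\lesssim\lambda^{-1/2}$ and $\|f_j\|_\infty\lesssim\zeta^{-D/2}$. In $L^2$,
$$f_j=\zeta^{-D/2}(\partial_j\Phi)(\cdot/\zeta)+\mathbf 1_{|j|=m}(\partial_j\Omega)(\cdot/\ell)+o(1),\tag{13}$$
$$\ell^m\partial_{j_*}f_j=\mathbf 1_{|j|=m}(\partial_{j_*}\partial_j\Omega)(\cdot/\ell)+o(1).\tag{14}$$
The bumps in (13) are asymptotically orthogonal to the oscillations, and both are asymptotically orthogonal to $V_0$. The $\partial_j\Phi$ are linearly independent, as their Fourier transforms show. So the Gram matrix of the $f_j$ has a nonsingular limit.

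Let $V_1$ be the $L^2(p)$-orthogonal complement of $V_0$ in $V_0+\operatorname{span}\{f_j\}$. Its $L^2(p)$-unit vectors obey the same $C^s$ and supremum bounds as the $f_j$. Let $\Pi_0,\Pi_1$ denote the $L^2(p)$-projections onto $V_0,V_1$, and also their integral kernels. Set
$$k=c_0(\Pi_0+\lambda\Pi_1).$$
For small $c_0$, $k\in\mathcal K_s$. The operator $C_p$ equals $c_0$ on $V_0$ and $c_0\lambda$ on $V_1$. Since $\|r_j-r_j^0\|_2\lesssim\lambda^{\gamma+1/2}$, we have $p\in\mathcal P(k)$ for $R\ge R_0$.

**Step 2: the unregularized estimator.** Let $(e_a)$ be an $L^2(p)$-orthonormal basis adapted to $V_0\oplus V_1$. Its empirical Gram matrix is $\widehat\Gamma=I+o_{\mathrm P}(1)$, because $n\zeta^D\ge n\lambda\to\infty$. For $\bar r_j=\widehat C^{-1}\widehat\xi_j$, the coordinate vector of $\bar r_j-r_j$ is
$$\widehat\Gamma^{-1}\Big(P_n\big[(-1)^{|j|}\partial_je_a-r_je_a\big]\Big)_a.\tag{15}$$
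The summands are centered, so (8) shows that (15) is $O_{\mathrm P}(\sigma\ell^{-|j|})$.

It follows that $\Pi_0\bar r_j=r_j^0+O_{\mathrm P}(\nu)$ uniformly, and that $\|\Pi_1\bar r_j\|_{\mathcal H}=O_{\mathrm P}(\lambda^\gamma)$. The value $Y_j=(\Pi_1\bar r_j)(0)$ is $O_{\mathrm P}(\epsilon)$ for $|j|=m$, and $o_{\mathrm P}(\epsilon)$ for $|j|<m$.

**Step 3: the effect of a filter.** We have $\|\widehat C-C_p\|=O_{\mathrm P}(\sigma)$ and $\widehat\Gamma=I+o_{\mathrm P}(1)$. So the eigenvalues of $\widehat C$ form two clusters, $c_0(1+O_{\mathrm P}(\sigma))$ and $c_0\lambda(1+o_{\mathrm P}(1))$. The gap between them is of order one, so their spectral projections satisfy $\widehat\Pi_i=\Pi_i+O_{\mathrm P}(\sigma)$.

Concavity and monotonicity give $|\psi(t')/\psi(t)-1|\le|t'/t-1|$. Put $\theta=\psi(c_0)$ and $\vartheta=\psi(c_0\lambda)/\theta$, both in $(0,1]$. Uniformly in $\psi$,
$$\psi(\widehat C)/\theta=\Pi_0+\vartheta\,\widehat\Pi_1(I+o_{\mathrm P}(1))\widehat\Pi_1+O_{\mathrm P}(\sigma).$$

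Now $\|\Pi_1k(\cdot,x)\|_{\mathcal H}\lesssim\lambda^{1/2}\zeta^{-D/2}=\zeta^s$ and $\sigma\le\nu=o(\epsilon)$. Also, $\Pi_1\bar r_j$ is $O_{\mathrm P}(\lambda^\gamma)$-Lipschitz. Hence, uniformly in $\psi$ and in $x$ with $\|x-x^*\|\le\epsilon$,
$$\widehat r_j(x)/\theta=r_j^0(x)+\vartheta Y_j+o_{\mathrm P}(\epsilon).$$
Any such $x$ that belongs to $\widehat{\mathcal S}_\psi$ satisfies
$$x_D=\vartheta\chi Y_{j_*}+o_{\mathrm P}(\epsilon).\tag{16}$$
For modes, this is the equation $\widehat g_D(x)=0$. For ridges, it is Lemma 10(a) applied to $\widehat g/\theta$ and $\widehat H/\theta$.

**Step 4: the wrong sign.** Let $u=\Pi_1(0,\cdot)$. We have $|f_{j_*}(0)|\asymp\zeta^{-D/2}$, and $f_j(0)=O(1)$ for $j\ne j_*$. With the supremum bound on $V_1$, this gives $u(0)=\|u\|_{L^2(p)}^2\asymp\zeta^{-D}$.

So $\zeta^{D/2}u$ is a bounded combination of the $f_j$ plus a bounded element of $V_0$. Evaluating at zero shows that the coefficient of $f_{j_*}$ is bounded away from zero. By (14) and linear independence,
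$$\|\partial_{j_*}u\|_2\asymp\ell^{-m}\zeta^{-D/2}.$$

By (15),
$$Y_{j_*}=(\Pi_1r_{j_*})(0)+P_n\big[(-1)^m\partial_{j_*}u-r_{j_*}u\big]+o_{\mathrm P}(\epsilon).$$
The first term is deterministic and $O(\epsilon)$. The second is centered, with standard deviation $\asymp\sigma\ell^{-m}\zeta^{-D/2}=\epsilon$. Its summands are bounded by $O(\lambda^{-1/2})=o(\sqrt n)$ times their standard deviation, so it is asymptotically normal. Therefore $\chi Y_{j_*}\le0$ with probability bounded away from zero.

Intersect this event with one on which the remainder in (16) is at most $\epsilon/4$. There, every estimated point within $\epsilon$ of $x^*$ has $x_D\le\epsilon/4$, whereas $x_D^*=\epsilon+o(\epsilon)$. So for every filter, no point of $\widehat{\mathcal S}_\psi$ lies within $\epsilon/2$ of $x^*$. ∎
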